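# A Dichotomy for d-Separation in Open Universe Probabilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2021 K. Rückschloß and F. Weitkämper lifted d-separation to open universe probabilistic logic programs. In their setting, a query describes three sets of ground atoms by existential formulas and asks for d-separation in every grounding. They claimed that a normal form for d-connecting paths makes all such queries decidable. We show that this normal form fails, and we determine the acyclic programs for which the problem is decidable when queries may use domain predicates that do not occur in the program. These are exactly the *bounded* programs, in whose groundings shortest d-connecting walks have bounded length. For every other acyclic program, including their running example, the problem is $\Pi^0_1$-complete.

For non-recursive clauses, a decidable test on the big dependence graph tells whether they are bounded under all conditions and constraints. Boundedness of an individual non-recursive program is decidable if its conditions are negation-free and its constraints are denials, and undecidable if conditions may contain negation. Finally, exact conditional independence across all finite domains is undecidable for every unbounded program with positive causes, an unconditional probabilistic fact for each random predicate, and generic probabilities.

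## 1. Introduction

Our goal is to find out which open universe probabilistic logic programs (PLPs) admit a decidable independence analysis by d-separation. This criterion of T. Verma and J. Pearl [1] reads conditional independence statements off the directed acyclic graph (DAG) of a Bayesian network (BN). We state it for walks, which may repeat nodes. The length of a walk is its number of edges.

**Definition 1 (d-Separation).** *Let $G$ be a DAG and $Z$ a set of nodes. An inner position of an undirected walk $v_0 - \dots - v_m$, $m\ge 0$, is a **collider** if both adjacent edges point to it. The walk is **d-connecting** with respect to $Z$ if the nodes at its colliders lie in $Z$, and the nodes at all other positions, including the ends, lie outside $Z$. The set $Z$ **d-separates** $X$ and $Y$ if no such walk leads from $X$ to $Y$.*

**Remark 1.** *For disjoint sets this is equivalent to the usual definition by paths [2]. Members of $X$ or $Y$ that lie in $Z$ are disregarded, since they are constant given $Z$.*

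Every node counts as its own ancestor and descendant. A set $W$ is **ancestral** if it contains all ancestors of its members. In the **moral graph** of $W$, two distinct nodes of $W$ are adjacent if they are joined by an edge or have a common child in $W$. We need two classical facts.

**Theorem 1 ([1], [3]).**

*i) If $Z$ d-separates $X$ and $Y$ in the DAG of a finite BN, then $X$ and $Y$ are independent given $Z$.*

*ii) Two distinct nodes $x,y\notin Z$ of a DAG are d-connected with respect to $Z$ if and only if a path avoiding $Z$ joins them in the moral graph of the ancestors of $\{x,y\}\cup Z$.*

Part ii) also holds for infinite DAGs, because both sides are witnessed in finite subgraphs.

An open universe PLP yields one DAG for each database. K. Rückschloß and F. Weitkämper [4] asked for d-separation in all these DAGs at once. They represented the possible d-connecting paths in an infinite *big dependence graph* and claimed that a normal form for these paths yields a decision procedure. Their later work [5] treats one given database. For relational causal models, M. Maier, K. Marazopoulou and D. Jensen [6] proposed a lifted graph with a hop threshold, which S. Lee and V. Honavar [7] showed to be incomplete.

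We prove that, for each acyclic program, a bound on the length of d-connecting walks is necessary and sufficient for decidability (Theorem 2). Necessity assumes that queries may mention predicates which the program does not use. We then give effective tests for such a bound in the non-recursive case (Theorems 3 and 4), and carry the negative half over to exact independence for a class of positive programs (Theorem 5). We are not aware of an earlier classification of this kind.

Several ideas come from elsewhere. N. Immerman et al. [8] showed that adding restricted reachability statements to universal sentences makes satisfiability undecidable. We reuse the idea that reachability forces a chain without gaps. To find such a chain in an *arbitrary* unbounded program, we use a variant of the stage comparison relations of Y. Moschovakis [9]. Our notion of boundedness is modelled on that of Datalog [10], and the word encoding in Theorem 4 follows the approach of S. Cosmadakis et al. [11]. The test in Theorem 3 is related to the hierarchical queries of N. Dalvi and D. Suciu [12] and to the condition on crossing plates of F. Obermeyer et al. [13], both of which concern the cost of inference.

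## 2. Formulation of the Problem

We write $\{A:\varphi\}$ for the set of ground instances of an atom $A$ whose arguments satisfy $\varphi$ in the database at hand.

**Problem 1.** *For which programs $\mathbf P$ is there an algorithm that decides whether given sets of this kind are d-separated in every grounding of $\mathbf P$? Can we recognise these programs?*

**Example 1.** *The storage program of [4] consists of the clauses*

$$opens(E,T):\alpha\leftarrow\qquad smokes(E,R):\gamma\leftarrow\qquad leaks(T):\beta\leftarrow opens(E,T)$$

$$(fire(S):\delta\leftarrow smokes(E,R),leaks(T))\Leftarrow\exists_L\, in(T,R)\wedge belongs(R,S)\wedge stores(T,L)\wedge inflammable(L)$$

*and the constraint $\forall_R\neg(belongs(R,s_1)\wedge belongs(R,s_2))$. The constraint excludes neither further sections nor tanks that are accessible from two rooms.*

*For $n\ge2$ let $\Delta_n$ be the storage with one employee $e$, sections $s_1,\dots,s_n$, rooms $r_1,\dots,r_n$ and tanks $t_0,\dots,t_n$, all of which store one inflammable liquid. Room $r_i$ belongs to $s_i$ and contains $t_{i-1}$ and $t_i$. If all fires are observed, then*

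$$smokes(e,r_1)\to fire(s_1)\leftarrow leaks(t_1)\to fire(s_2)\leftarrow smokes(e,r_2)$$

*d-connects $\{smokes(E,R):belongs(R,s_1)\}$ and $\{smokes(E,R):belongs(R,s_2)\}$ in $\Delta_2$.*

*According to [4, Lemma 5], there should be such a path on which no two atoms differ only by a renaming of variables. Both ends are renamings of $smokes(E,R)$, so that path would be a single node. This contradicts the constraint. Hence the normal form already fails for two sections.*

We will see that no other normal form can repair the procedure for this program.

## 3. A Formalism for the Classification

We use the language of [4] and recall the parts that we need.

### 3.1. Syntax

Fix a finite multisorted vocabulary with constants and equality. Its predicates are divided into **domain predicates** and **random predicates**. Domain formulas use only the former, and random atoms only the latter.

**Definition 2 (Program).** *A **random clause** has the form $(R:\alpha\leftarrow R_1,\dots,R_m)\Leftarrow C$. Its **effect** $R$ is a random atom, its **causes** $R_i$ are random literals, and $\alpha\in[0,1]$. Its **condition** $C$ is an existential domain formula whose free variables occur in the effect or the causes. A **program** is a finite set of random clauses together with a finite set of universal domain sentences, its **constraints**.*

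*A program is **non-recursive** if its random predicates can be ordered so that in every clause those of the causes precede that of the effect.*

In [4] causes must also be derivable from clauses without causes. This plays no role for d-separation, as adding such clauses creates no edges.

**Definition 3 (Query).** *A **context variable** $\{A:\varphi\}$ consists of a random atom $A$ and an existential domain formula $\varphi$ whose free variables occur in $A$. A **query** is a triple $(\mathbf X,\mathbf Y,\mathbf Z)$ of finite sets of context variables. The formulas in a query may use **auxiliary predicates**, that is, further domain predicates which do not occur in the program.*

### 3.2. Semantics

A **domain** of $\mathbf P$ is a structure $\Delta$ for the domain predicates that satisfies the constraints. Sorts are non-empty, and different constants denote different elements. Auxiliary predicates may be interpreted arbitrarily.

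An **instance** of a clause in $\Delta$ is an assignment to its variables that satisfies its condition.

**Definition 4 (Ground Graph).** *The nodes of $\mathrm{Graph}_\Delta(\mathbf P)$ are the ground random atoms over $\Delta$. Each instance of a clause draws an edge from the atom of each of its causes to its effect. The program is **acyclic** if all its ground graphs are.*

From now on all programs are acyclic. For a finite domain, each instance receives an independent Boolean **error term**, which is true with the probability of its clause. An atom is true exactly if it is the effect of an instance whose causes and error term are true. This defines a BN on the ground graph.

A context variable $\{A:\varphi\}$ denotes the ground instances of $A$ that satisfy $\varphi$ in $\Delta$. We write $\mathbf X^\Delta$ for the union of the sets denoted by the members of $\mathbf X$.

**Definition 5 (d-Separation Problem).** *A query **fails** in $\Delta$ if $\mathbf Z^\Delta$ does not d-separate $\mathbf X^\Delta$ and $\mathbf Y^\Delta$ in $\mathrm{Graph}_\Delta(\mathbf P)$. It **holds** if it fails in no domain. The **d-separation problem for $\mathbf P$** asks whether a given query holds.*

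**Lemma 1.** *Suppose that a query fails through a walk of length $m$. Then it fails in a domain with $O((m+1)q)$ elements, where $q$ is the size of the query and the constant depends only on $\mathbf P$.*

*Proof.* Restrict the domain to the constants, one element of each sort and the arguments on the walk. Also keep witnesses for the edges of the walk, for the membership of its ends in $\mathbf X^\Delta$ and $\mathbf Y^\Delta$, and for the membership of its colliders in $\mathbf Z^\Delta$. Universal formulas pass to substructures. So the constraints remain true, and the other nodes of the walk remain unobserved. □

Note also that the ground graph of a substructure is a subgraph of the original ground graph.

## 4. Classifying Programs by their Independence Analysis

### 4.1. Bounded Programs

**Definition 6 (Bounded Program).** *A program is **bounded** if there is a number $k$ with the following property. In each of its ground graphs, and for each set $Z$ of nodes, any two nodes that are d-connected with respect to $Z$ are joined by a d-connecting walk of length at most $k$.*

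**Example 2.** *The storage program is unbounded. In $\Delta_n$, let $Z$ consist of all $fire$ and $smokes$ atoms. Then the shortest d-connecting walk from $leaks(t_0)$ to $leaks(t_n)$ has length $2n$.*

Following [2], we describe walks by **states**. The state $(v,\downarrow)$ means that the walk has entered $v$ from a parent. The state $(v,\uparrow)$ means that it has entered $v$ from a child or has just started. The **moves** lead

- from $(v,\downarrow)$ or $(v,\uparrow)$ to $(w,\downarrow)$, if $v\to w$ and $v\notin Z$,
- from $(v,\uparrow)$ to $(w,\uparrow)$, if $w\to v$ and $v\notin Z$,
- from $(v,\downarrow)$ to $(w,\uparrow)$, if $w\to v$ and $v\in Z$.

For $x,y\notin Z$, the d-connecting walks from $x$ to $y$ are the sequences of moves from $(x,\uparrow)$ to a state at $y$. In particular, a shortest one in a graph with $N$ nodes has length less than $2N$.

We can characterise boundedness without mentioning $Z$. Consider the following properties of a DAG, where $n\geq1$.

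- $(A_d)$ Every node reaches each of its descendants by a directed path of length at most $d$.
- $(B_n)$ No moral graph of an ancestral set contains an induced path of length $n$.

**Lemma 2.** *Let $G$ be a DAG.*

*i) Let $y$ be a proper descendant of $x$, and let $Z$ be the set of non-descendants of $x$. Then the d-connecting walks from $x$ to $y$ are the directed paths.*

*ii) Let $v_0,\dots,v_n$, $n\ge1$, be an induced path in the moral graph of an ancestral set $W$, and let $Z:=W\setminus\{v_0,\dots,v_n\}$. Then $v_0$ and $v_n$ are d-connected, and every d-connecting walk between them has length at least $n$.*

*iii) If $G$ satisfies $(A_d)$ and $(B_n)$, then any two d-connected nodes are joined by a d-connecting walk of length less than $4n(d+1)$.*

*Proof.* i) The walk cannot begin with a step to a parent of $x$, since that parent lies in $Z$. It cannot turn upwards later, since no descendant of $x$ lies in $Z$.

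ii) Each inner node $v_i$ has a child in $W$. Otherwise $v_{i-1}$ and $v_{i+1}$ would both be its parents, and hence adjacent. By acyclicity, $W$ is therefore the set of ancestors of $\{v_0,v_n\}\cup Z$, and Theorem 1 yields a d-connection.

Every node of a d-connecting walk is an ancestor of an end or of a collider, so the walk stays in $W$. Deleting its colliders leaves a sequence of nodes $v_i$ in which consecutive members are equal or adjacent in the moral graph. As the path is induced, this sequence has at least $n$ steps.

iii) Let $x\ne y$ be d-connected with respect to $Z$. Take a shortest path as in Theorem 1 ii). It is induced, so its length is less than $n$. Replace each of its steps by an edge or by two edges into a common child. For each of the resulting nodes, add a directed path of length at most $d$ to $\{x,y\}\cup Z$.

This gives a subgraph with at most $2n(d+1)$ nodes, in which $x$ and $y$ are d-connected by Theorem 1. A d-connecting walk of the subgraph is also one of $G$. □

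**Corollary 1.** *A program is bounded if and only if there are $d$ and $n$ such that all its ground graphs satisfy $(A_d)$ and $(B_n)$. In particular, it is bounded if the undirected paths without repeated nodes in its ground graphs have bounded length.*

*Proof.* The equivalence follows from Lemma 2. For the second claim, expand an induced path of a moral graph by inserting a common child wherever two consecutive nodes are not joined by an edge. An induced path has no triangles or chords. So the inserted nodes differ from each other and from the original nodes, and we obtain a path that is at least as long. □

**Example 3.** *Add to the storage program the constraints that each tank lies in at most one room and each room in at most one section. Then every node has at most one child, paths have length at most four, and the program is bounded.*

### 4.2. The Dichotomy

Fix a deterministic Turing machine $M$ with a one-sided tape and a $\Sigma^0_1$-complete halting problem. We write its computation as an array over a finite alphabet $\Sigma$ with a blank $\square$. For an initial configuration $w=w_0\dots w_{n-1}$ without blanks, the row $c_w(0,\cdot)$ is $w$ followed by blanks. The other rows satisfy

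$$c_w(t+1,i)=f\big(c_w(t,i-1),\,c_w(t,i),\,c_w(t,i+1)\big),\qquad c_w(t,-1):=\#,$$

for a fixed function $f$. We arrange that $M$ halts on the leftmost cell and leaves a special symbol $h$ there. Thus $c_w(t,0)=h$ for all large $t$ if $M$ halts on $w$, and for no $t$ otherwise.

The next lemma turns the distances from a starting node into the rows and columns of this array.

**Lemma 3.** *For every program there are a finite set of auxiliary predicates and a computable map from initial configurations $w$ to queries $Q_w$ with the following properties.*

*i) If $M$ does not halt on $w$, then $Q_w$ holds.*

*ii) Suppose that $c_w(t,0)=h$ for all $t\ge T$. Let $\Delta$ be a domain with nodes $x,y$ and a set of nodes $Z$, such that $x$ and $y$ are d-connected but by no walk shorter than $T$. Then the auxiliary predicates can be interpreted on $\Delta$ so that the three sets of $Q_w$ denote $\{x\}$, $\{y\}$ and $Z$.*

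*Proof.* A node is a random predicate with a tuple of elements, and a state adds a direction. So a relation on nodes or states can be represented by finitely many domain predicates, one for each choice of random predicates and directions. A universal quantifier over states becomes a finite conjunction of universal formulas.

In this sense we introduce unary relations $src$, $tgt$, $obs$ on nodes, and binary relations $le$, $next$ and $cell_a$, $a\in\Sigma$, on states. We use three abbreviations:

- $start(s)$ says that $s=(v,\uparrow)$ for a node with $src(v)\wedge\neg obs(v)$.
- $end(s)$ says that $s$ is a state at a node with $tgt(v)\wedge\neg obs(v)$.
- $move(s,s')$ says that there is a move from $s$ to $s'$ when the observed set is $obs$.

The first two are quantifier-free, and the third is existential.

Put $w_n:=\square$. Let $\Gamma_w$ be the conjunction of the universal closures of the following formulas, for all $0\le i\le n$ and $a,b,b'\in\Sigma$:

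1. $start(s)\to le(s,s)$
2. $le(s,r)\wedge move(s,s')\to le(s',r)\vee\big(next(r,s')\wedge le(s',s')\big)$
3. $start(r_0)\wedge next(r_0,r_1)\wedge\dots\wedge next(r_{i-1},r_i)\to cell_{w_i}(r_0,r_i)$
4. $start(r)\wedge cell_\square(r,q)\wedge next(q,q')\to cell_\square(r,q')$
5. $next(r,r')\wedge next(q,q')\wedge next(q',q'')\wedge cell_a(r,q)\wedge cell_b(r,q')\wedge cell_{b'}(r,q'')\to cell_{f(a,b,b')}(r',q')$
6. $next(r,r')\wedge start(q)\wedge next(q,q')\wedge cell_b(r,q)\wedge cell_{b'}(r,q')\to cell_{f(\#,b,b')}(r',q)$
7. $start(q)\wedge end(s)\wedge le(s,r)\to\neg cell_a(r,q)$, if $a\neq h$.

Since $move$ occurs only in a premise, $\Gamma_w$ is universal. The query $Q_w$ has one context variable per random predicate in each of its three sets. Their formulas are $src$ for $\mathbf X$, $tgt$ for $\mathbf Y$, and $obs\vee\neg\Gamma_w$ for $\mathbf Z$. All of these are existential.

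i) Suppose that $Q_w$ fails in $\Delta$. Some node is unobserved, so $\Delta\models\Gamma_w$ and the observed set is $obs$. Hence there is a sequence of moves $s_0,\dots,s_m$ with $start(s_0)$ and $end(s_m)$.

We claim that for each $j\le m$ there is a $next$-chain $s_0=r_0,r_1,\dots,r_k$ with $le(s_j,r_k)$. For $j=0$ this is formula 1. In the induction step, formula 2 allows us either to keep the chain or to append $s_{j+1}$.

Take the chain for $j=m$. Formulas 3 and 4 give $cell_{c_w(0,i)}(r_0,r_i)$ for all $i\le k$. By induction on $t$, formulas 5 and 6 give $cell_{c_w(t,i)}(r_t,r_i)$ whenever $t+i\le k$. For $(t,i)=(k,0)$, formula 7 now forces $c_w(k,0)=h$. So $M$ halts on $w$.

ii) Interpret $src$, $tgt$ and $obs$ as $\{x\}$, $\{y\}$ and $Z$. For a state $s$ reachable from $(x,\uparrow)$, let $|s|$ be the least number of moves needed to reach it. Let the binary relations hold only between reachable states, as follows:

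$$le(s,r)\iff|s|\le|r|,\qquad next(r,r')\iff|r'|=|r|+1,\qquad cell_a(r,q)\iff c_w(|r|,|q|)=a.$$

Formulas 1 and 2 hold because a move increases the distance by at most one. Formulas 3 to 6 hold by the definition of $c_w$. In formula 7 we have $|q|=0$ and $|r|\ge|s|\ge T$, so $c_w(|r|,|q|)=h$. Hence $\Gamma_w$ is true, and the three sets are as required. □

**Theorem 2 (Dichotomy).** *Let $\mathbf P$ be an acyclic program, and allow auxiliary predicates in queries.*

*i) If $\mathbf P$ is bounded, its d-separation problem is decidable. Every query that fails does so in a domain whose size is at most linear in the size of the query.*

*ii) If $\mathbf P$ is unbounded, its d-separation problem is $\Pi^0_1$-complete, already for a fixed finite set of auxiliary predicates. No computable function of the query bounds the size of the smallest domain in which it fails.*

*Proof.* i) The size bound follows from Lemma 1. We can inspect the finitely many domains up to this size.

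ii) By Lemma 1, a query holds if and only if it fails in no finite domain. So the problem lies in $\Pi^0_1$. If $M$ halts on $w$, unboundedness provides a domain as in Lemma 3 ii), and $Q_w$ fails there. Together with Lemma 3 i), this shows that $Q_w$ holds exactly if $M$ does not halt on $w$. A computable size bound would yield a decision procedure as in i). □

**Remark 2.** *By Example 2, part ii) applies to the storage program. This contradicts Theorems 2 and 3 of [4], which together assert decidability. The contradiction does not depend on the convention in Remark 1. One may instead add $\Gamma_w$ and the disjointness of $src$, $tgt$ and $obs$ to the constraints, so that the three sets are disjoint in every domain.*

### 4.3. A Test on the Big Dependence Graph

The **shape** of a program is its set of random clauses with conditions and probabilities erased. We first ask which shapes guarantee decidability.

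The nodes of the **big dependence graph** $\mathcal G$ of [4] are the random atoms, with variables and constants as arguments. For each clause and each substitution $\theta$, it has an edge from the atom of $R_i^\theta$ to $R^\theta$ for every cause $R_i$ and the effect $R$. We omit the edge labels of [4], so that $\mathcal G$ depends only on the shape.

**Definition 7 (Drift).** *Let $A$ be a random atom and $K$ a set of variables of $A$. Let $A'$ arise from $A$ by renaming the variables outside $K$ injectively to variables that do not occur in $A$. A **drift** is an undirected path from $A$ to $A'$ in $\mathcal G$ on which every atom contains a variable outside $K$.*

**Example 4.** *The storage program has the drift $leaks(T)\to fire(S)\leftarrow leaks(T')$ with $K=\emptyset$.*

*If we replace $fire(S)$ by an atom $fire$ without arguments, there is no drift. Indeed, a drift cannot visit $fire$. Every other edge has the form $opens(E,T)\to leaks(T)$ and retains $T$. This forces $T\in K$, which excludes $leaks(T)$.*

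**Lemma 4.** *If a shape has no drift, then the paths without repeated nodes in $\mathcal G$ have bounded length.*

*Proof.* Let $r$ be the largest arity of a random predicate. Choose $b$ so that, for every set of at most $r$ variables, at most $b$ atoms have all their variables in that set.

Suppose that there are arbitrarily long paths. Up to renaming there are only finitely many atoms, so these paths contain arbitrarily many renamings of one atom. Their sets of variables have at most $r$ elements, and each such set is shared by at most $b$ atoms. By the sunflower lemma [14], a sufficiently large family of sets of size at most $r$ contains any prescribed number of sets whose pairwise intersections all equal one set $K$.

Apply this, and then the pigeonhole principle to the positions of the variables in $K$. We obtain atoms $A_1,\dots,A_{b+2}$, in this order on one path, which are renamings of each other. Each variable of $K$ occupies the same positions in all of them, and no two of them share another variable.

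Since the $A_j$ are distinct, each contains a variable outside $K$. At most $b$ atoms do not. So one of the $b+1$ segments between consecutive $A_j$ is a drift. □

The **free program** of a shape has no constraints. Each of its clauses has the condition $g(X_1,\dots,X_m)$, where $X_1,\dots,X_m$ are the variables of the clause and $g$ is a new domain predicate for that clause.

**Lemma 5.** *If a non-recursive shape has a drift, then its free program is unbounded.*

*Proof.* Take a drift from $A$ to $A'$ with the set $K$. For each of its edges, fix a substituted clause that induces it. For $n\ge1$, form $n$ copies of these clauses with the following identifications:

- The constants and the variables in $K$ are shared by all copies.
- The atom $A'$ of copy $i$ is identified with the atom $A$ of copy $i+1$.
- All remaining variables are kept distinct.

Let $\Delta$ have the resulting variables and constants as its elements, with a spare element in any sort that would be empty. Let the predicates $g$ hold exactly for the copied clauses.

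Call an element **local** if it is neither a constant nor in $K$. The atoms $A$ and $A'$ share no variable outside $K$, so a local element occurs in at most two copies, and these are consecutive. Every effect of a copied clause lies on a copy of the drift and hence contains a local element. So atoms without local elements have no parents.

Let $x$ be the first copy of $A$ and $y$ the last copy of $A'$. The copies of the drift contain a path from $x$ to $y$ without repeated nodes. Let $Z$ consist of the colliders of this path and all atoms without local elements. The path is then d-connecting.

Now take any d-connecting walk from $x$ to $y$. It avoids the atoms without local elements, as they are observed and cannot be colliders. Assign to each of its edges a copy that induces it. Consecutive edges share a local element, so their copies are equal or consecutive. The first edge belongs to copy $1$ and the last to copy $n$. Hence the walk has length at least $n$. □

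**Theorem 3.** *It is decidable whether a shape has a drift. For a non-recursive shape, the following are equivalent.*

*i) The shape has no drift.*

*ii) The d-separation problem is decidable for every acyclic program of this shape, whatever its conditions and constraints.*

*iii) The d-separation problem is decidable for its free program.*

*The implication from i) to ii) also holds for recursive shapes.*

*Proof.* Every finite subgraph of a ground graph embeds into $\mathcal G$, by naming the elements other than constants with distinct variables. So i) implies ii) by Lemma 4, Corollary 1 and Theorem 2. The free program of a non-recursive shape is acyclic, so ii) implies iii). Lemma 5 and Theorem 2 show that iii) implies i).

For decidability, there are finitely many choices of $A$ and $K$ up to renaming. Fix one. The sort-preserving permutations of variables that fix those of $A$ act on $\mathcal G$ by automorphisms. They have finitely many orbits, they preserve the property of containing a variable outside $K$, and the possible atoms $A'$ form a single orbit.

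Adjacency of orbits is computable from the clauses, and a path of orbits lifts to a walk in $\mathcal G$. Thus a drift is found by a search in a finite graph. □

### 4.4. Deciding Boundedness

A program with a drift can still be bounded because of its conditions or constraints, as Example 3 shows. We therefore turn to individual programs.

A formula is **negation-free** if it is built from atoms with $\wedge$, $\vee$ and $\exists$. A **denial** is the negation of a negation-free sentence. The storage program has negation-free conditions, and its constraint is a denial.

**Theorem 4.**

*i) Boundedness is decidable for non-recursive programs whose conditions are negation-free and whose constraints are denials.*

*ii) For arbitrary acyclic programs, boundedness is semi-decidable. It is undecidable even for non-recursive programs without constraints.*

*Proof.* i) Directed paths are shorter than the number of random predicates. So $(A_d)$ holds for some $d$, and the ancestor relation is first-order definable. By Corollary 1, we have to decide whether moral graphs contain arbitrarily long induced paths.

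Let $\ell$ be the number of constants and sorts, plus twice the largest number of free and bound variables in a clause. A **letter** is a structure with at most $\ell$ elements and three marked ground atoms, called entry, exit and join. We require that entry and exit differ, and that each of them equals the join or is a parent of it in the ground graph of the letter. Up to isomorphism there are finitely many letters.

Consider a word $u=L_1\dots L_n$ in which the exit of each letter and the entry of the next have the same predicate and the same pattern of constants and repeated arguments. Form a structure $\Delta_u$ from the disjoint union of the letters. Identify equal constants, and identify the arguments of each exit with those of the following entry. A relation holds of a tuple if it does so in one of the letters.

Each letter maps to $\Delta_u$ by an injective homomorphism. Homomorphisms preserve negation-free formulas, and therefore edges. Let $v_0,\dots,v_n$ be the successive entries and exits, and let $W_u$ be the set of ancestors of all marked atoms. Consecutive $v_i$ are adjacent in the moral graph of $W_u$. Call $u$ **good** if $\Delta_u$ satisfies the constraints and $v_0,\dots,v_n$ is an induced path in this moral graph.

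A good word of length $n$ shows that $(B_n)$ fails. Conversely, let a domain $\Delta$ have an induced path of length $n$ in the moral graph of an ancestral set $W$. Each step of the path is witnessed by at most two clause instances, with a join in $W$. Hence it is witnessed in a substructure with at most $\ell$ elements.

These substructures form a word $u$, and their inclusions combine to a homomorphism $\Delta_u\to\Delta$. So $\Delta_u$ satisfies the denials. The homomorphism maps $W_u$ into $W$ and the nodes $v_i$ to the nodes of the given path. A repetition or a chord among the $v_i$ would therefore give one on that path. Thus $u$ is good.

It remains to decide whether there are infinitely many good words. An element of $\Delta_u$ is represented by a position of $u$ and one of $\ell$ names. Two representatives denote the same element if they are related by the transitive closure of the identifications above. This is definable in monadic second-order logic on $u$. So are the relations of $\Delta_u$ and the marked atoms at each position.

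Goodness is first-order in these data. Hence we can compute a monadic second-order sentence that defines the good words. By the Büchi–Elgot–Trakhtenbrot theorem [15], such a sentence translates effectively into a finite automaton. We then test whether its language is infinite.

ii) Some ground graph violates $(A_d)$ if and only if some domain has a directed path of length $d+1$ with no shorter one between its ends. This is expressed by an $\exists^*\forall^*$ sentence. Satisfiability of such sentences is decidable for relational vocabularies with constants and equality [16].

If $(A_d)$ always holds, the ancestor relation is existentially definable. A violation of $(B_n)$ is then also expressed by an $\exists^*\forall^*$ sentence, since $W$ may be taken to consist of the ancestors of the path and of its joins. So we can search for $d$ and $n$ as in Corollary 1.

For undecidability we use R. Berger's theorem [17]: it is undecidable whether a finite set of Wang tiles can tile the plane, or equivalently all finite squares. Given a tile set, let the universal sentence $\Gamma$ state the following:

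- $succ$ is an injective partial function.
- Every pair of elements carries exactly one tile.
- If $succ(S,S')$, then the tiles at $(S,T)$ and $(S',T)$ match horizontally, and those at $(T,S)$ and $(T,S')$ match vertically.

Consider the program

$$a(S):\tfrac12\leftarrow\qquad (c(S,T):\tfrac12\leftarrow a(S),a(T))\Leftarrow succ(S,T)\qquad (c(S,T):\tfrac12\leftarrow a(U))\Leftarrow\neg\Gamma.$$

If all squares can be tiled, then every $succ$-chain $0,\dots,n$ extends to a model of $\Gamma$. With all $c$-atoms observed, the shortest d-connecting walk from $a(0)$ to $a(n)$ has length $2n$. So the program is unbounded.

Suppose instead that the $N\times N$ square cannot be tiled. In a model of $\Gamma$, each component of $succ$ is a path or a cycle with fewer than $N$ elements. So each component of the ground graph has fewer than $2N$ nodes. In any other domain, every $a$-atom is a parent of every $c$-atom, and there are no further edges. There, shortest d-connecting walks have length at most two. So the program is bounded. □

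### 4.5. From d-Separation to Exact Independence

Since d-separation is only a sufficient criterion, one might hope that independence itself is easier to decide. The **independence problem** for a program asks whether $\mathbf X^\Delta$ and $\mathbf Y^\Delta$ are independent given $\mathbf Z^\Delta$ in every finite domain $\Delta$. As before, queries may use auxiliary predicates.

Call a program **leaky** if each random predicate $r$ has a clause $r(X_1,\dots,X_m):\alpha\leftarrow$ with distinct variables and the condition $True$.

**Theorem 5.** *The independence problem is undecidable for*

*i) the storage program, for all $\alpha,\beta,\gamma,\delta\in(0,1)$;*

*ii) every unbounded leaky acyclic program whose causes are positive and whose clause probabilities lie in $(0,1)$ and are algebraically independent over $\mathbb Q$.*

*Proof.* We use the queries $Q_w$ of Lemma 3. If $M$ does not halt on $w$, independence follows from Theorem 1. It therefore suffices to find finite domains with nodes $x,y$ and a set $Z$, such that $x$ and $y$ are dependent given $Z$ and their shortest d-connecting walk is arbitrarily long. In each case we condition on all of $Z$ being true, which has positive probability.

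i) Take $\Delta_n$ and $Z$ from Example 2, and let $u_i$ be the value of $leaks(t_i)$. The conditional distribution is proportional to

$$\prod_{i=0}^n\pi(u_i)\prod_{i=1}^n\big(1-(1-\delta)^{u_{i-1}+u_i}\big),\qquad \pi(1)=\alpha\beta,\quad \pi(0)=1-\alpha\beta.$$

Each factor in the second product is a $2\times2$ matrix with determinant $-\delta^2$. So the joint table of $(u_0,u_n)$ is a product of invertible matrices. It has rank two, and $u_0$ and $u_n$ are dependent.

ii) By Corollary 1, either $(A_d)$ fails for all $d$ or $(B_n)$ fails for all $n$. Restricting to witnesses for the edges involved, we obtain these failures in finite domains.

*Case 1: $(A_d)$ fails for all $d$.* Take $x$, $y$ and $Z$ as in Lemma 2 i), with a long shortest directed path from $x$ to $y$. Given $Z$, both values of $x$ have positive probability. Moreover, $y$ is a monotone function of $x$ and of the error terms of the proper descendants of $x$. These error terms are independent of $x$ and $Z$.

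Choose one instance for each edge of the path. Let their error terms be true, and let all other error terms of the path nodes after $x$ be false. Let all error terms of the remaining proper descendants be true, so that those nodes are true. This event has positive probability, and on it $y=x$. By monotonicity, $x$ strictly raises the conditional probability of $y$.

*Case 2: $(B_n)$ fails for all $n$.* Take $v_0,\dots,v_n$, $W$ and $Z$ as in Lemma 2 ii). The distribution on $W$ is the product of the conditional probabilities of its nodes. A node and its parents form a clique of the moral graph, so each factor involves at most two nodes of the path, and these are consecutive.

Hence the conditional distribution is proportional to $\prod_i\psi_i(v_{i-1},v_i)$ for positive $2\times2$ matrices $\psi_i$. As in i), it suffices to show that each $\psi=\psi_i$ is invertible, that is,

$$\rho:=\frac{\psi(0,0)\,\psi(1,1)}{\psi(0,1)\,\psi(1,0)}\neq1.$$

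Now $\rho$ is a rational function over $\mathbb Q$ of the clause probabilities. By algebraic independence, we only need to show that it is not identically $1$. Substitute $1-t$ for every probability. Given its parents, a node is then false with probability $t^e$, where $e\ge1$ counts its instances whose causes are all true.

Only factors involving both $v_{i-1}$ and $v_i$ affect $\rho$. An edge between these two nodes contributes

$$\frac{t^{e}\,(1-t^{e+a})}{t^{e+a}\,(1-t^{e})}\qquad\text{with } e,a\geq1.$$

A common child in $W$ lies in $Z$ and contributes

$$\frac{(1-t^{e})(1-t^{e+a+b+g})}{(1-t^{e+a})(1-t^{e+b})}.$$

Here $e,a,b,g$ count its instances whose causes include neither of the two nodes, only the first, only the second, and both. We have $e\ge1$, and either $g>0$ or $a,b>0$.

If there is an edge, then $\rho\to\infty$ as $t\to0$. Otherwise there is at least one common child. If one of them has $g>0$, then $\rho\to\infty$ as $t\to\infty$. If all have $g=0$, then each contribution lies in $(0,1)$ for $0<t<1$, because its numerator minus its denominator equals $-t^e(1-t^a)(1-t^b)$. In every case $\rho$ is not identically $1$. □

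## 5. Conclusion

We classified the acyclic open universe PLPs by the decidability of their d-separation problem, for queries with auxiliary predicates. Either shortest d-connecting walks have bounded length and counterexamples have linear size, or the problem is $\Pi^0_1$-complete. For non-recursive clauses, the absence of a drift in the big dependence graph is exactly what guarantees decidability under all conditions and constraints. For non-recursive programs with negation-free conditions and denial constraints, the side of the dichotomy can be computed.

We make no claim about unbounded programs whose queries are confined to the program's own predicates, or about exact independence in bounded programs. It would also be useful to know the complexity of the test in Theorem 4 i), and whether it extends to key constraints such as those of Example 3.

## References

[1] T. Verma, J. Pearl, Causal networks: semantics and expressiveness, in: Uncertainty in Artificial Intelligence 4, North-Holland, 1990, pp. 69–76.

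[2] R. D. Shachter, Bayes-Ball: the rational pastime, in: Proceedings of UAI 1998, pp. 480–487.

[3] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, H.-G. Leimer, Independence properties of directed Markov fields, Networks 20 (1990) 491–505.

[4] K. Rückschloß, F. Weitkämper, Reasoning about independence in open universe probabilistic logic programs, in: PLP 2021, CEUR Workshop Proceedings 2970, 2021.

[5] K. Rückschloß, F. Weitkämper, On the independencies hidden in the structure of a probabilistic logic program, in: ICLP 2023, EPTCS 385, pp. 169–182.

[6] M. Maier, K. Marazopoulou, D. Jensen, Reasoning about independence in probabilistic models of relational data, 2013. arXiv:1302.4381.

[7] S. Lee, V. Honavar, Lifted representation of relational causal models revisited: implications for reasoning and structure learning, 2015. arXiv:1508.02103.

[8] N. Immerman, A. Rabinovich, T. Reps, M. Sagiv, G. Yorsh, The boundary between decidability and undecidability for transitive-closure logics, in: CSL 2004, LNCS 3210, pp. 160–174.

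[9] Y. N. Moschovakis, Elementary Induction on Abstract Structures, North-Holland, 1974.

[10] H. Gaifman, H. Mairson, Y. Sagiv, M. Y. Vardi, Undecidable optimization problems for database logic programs, Journal of the ACM 40 (1993) 683–713.

[11] S. Cosmadakis, H. Gaifman, P. Kanellakis, M. Y. Vardi, Decidable optimization problems for database logic programs, in: Proceedings of STOC 1988, pp. 477–490.

[12] N. Dalvi, D. Suciu, Efficient query evaluation on probabilistic databases, The VLDB Journal 16 (2007) 523–544.

[13] F. Obermeyer et al., Tensor variable elimination for plated factor graphs, in: Proceedings of ICML 2019.

[14] P. Erdős, R. Rado, Intersection theorems for systems of sets, Journal of the London Mathematical Society 35 (1960) 85–90.

[15] W. Thomas, Languages, automata, and logic, in: Handbook of Formal Languages, volume 3, Springer, 1997, pp. 389–455.

[16] E. Börger, E. Grädel, Y. Gurevich, The Classical Decision Problem, Springer, 1997.

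[17] R. Berger, The undecidability of the domino problem, Memoirs of the American Mathematical Society 66 (1966).
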